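# Estimating All Temporal Triangle Counts in One Pass Takes Memory Quadratic in the Static Graph, Even with a Perfect Ranking Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

In a temporal graph the same pair of vertices may interact many times. The STEP algorithm of Venturin, Sarpe and Vandin estimates the eight temporal triangle counts in one pass, using a predictor that ranks edges by the number of triangles containing them. Its analysis assumes that the eight counts are comparable.

We determine the worst-case memory needed without this assumption, when each count must have relative error $\varepsilon\le 1/5$. For streams with $n$ vertices, $s$ distinct static edges and $m$ temporal edges, it is $\min\{m,\,n^2/\varepsilon,\,s^2/\varepsilon\}$ up to logarithmic factors. The upper bound is deterministic and uses no predictions. The lower bound holds for randomized algorithms that are told the exact triangle weight and rank of each arriving edge. Without predictions, counts within a factor $C\ge2$ of each other replace $s^2$ by $s\min\{C,s\}$. Advance knowledge of the static graph replaces it by $s$. Both bounds are tight.

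For constant $\varepsilon$ and streams of polynomial length, we also determine the memory, in terms of $n$ and $s$ and without edge predictions, for every fixed temporal motif whose consecutive edges differ.

## 1 Introduction

*Temporal graphs* record both who interacts and when. *Temporal motifs* [17] are small patterns whose edges must occur in a prescribed order and within a time $\delta$. The most studied ones are the eight *temporal triangles*, which differ in the directions and the order of their edges.

Venturin, Sarpe and Vandin [21] ask for a relative $\varepsilon$-approximation of all eight counts in one pass. Storing the at most $m_\delta$ edges of the current time window solves this problem exactly. Their algorithm, STEP, keeps the edges that a *predictor* ranks highest and samples the others. They bound its expected memory by $O(\varepsilon^{-1}m_\delta^{3/2}/|\mathcal T_i|^{1/2-\gamma})$, where $|\mathcal T_i|$ is a triangle count and $\gamma\in(0,1/2)$.

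This leaves two directions for improvement. First, the analysis assumes that the eight counts are within a constant factor of each other. The authors note that this can be dropped if each count is replaced by the sum of the counts, but an error relative to the sum says little about a rare type. Second, the bound grows with $m_\delta$, which can be arbitrarily large on a fixed set of interacting pairs. One would like the memory to depend on the number $s$ of such pairs instead. For static triangles, $O(s)$ words always suffice.

**Main contributions.** We show how far one can go in both directions.

1. Without the balance assumption, every one-pass algorithm needs $\Omega(\min\{m,n^2/\varepsilon,s^2/\varepsilon\})$ bits. This holds even with all the predictors of [21], including the perfect one, and with their exact scores and ranks (Theorem 2).
2. A deterministic algorithm without predictions matches this bound up to logarithmic factors (Theorem 1). Edge predictions therefore save at most logarithmic factors in the worst case.
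3. We quantify two things that do help: a promise that the counts are balanced, and a prediction of the static graph (Theorems 1 and 3).
4. For every fixed motif whose consecutive edges differ, a linear program gives the optimal memory in terms of $n$ and $s$, with and without knowledge of the static graph (Theorem 4). Here $\varepsilon$ is constant and there are no edge predictions.

In terms of $s$ alone, and up to logarithmic factors, the tight bounds for triangles are as follows.

| Promise on the counts | Predictions | Memory |
|---|---|---|
| none | none | $s^2/\varepsilon$ |
| none | exact weights, degrees and ranks | $s^2/\varepsilon$ |
| within a factor $C\ge 2$ | none | $s\min\{C,s\}/\varepsilon$ |
| none | the static graph | $s/\varepsilon$ |

## 2 Preliminaries

**Definition 1.** A *temporal graph* is a set of directed temporal edges $(u,v,t)$, with $u\ne v$ and distinct timestamps $t$. Its *static graph* consists of the ordered pairs $(u,v)$ that occur. A *window* is a closed time interval of length $\delta$.

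We write $n,s,m$ for upper bounds on the numbers of vertices, static edges and temporal edges. We write $n_\delta,s_\delta,m_\delta$ for upper bounds on the same numbers within any window.

**Definition 2** ([17]). A *temporal motif* is a sequence $F=\langle f_1,\dots,f_k\rangle$ of directed edges without loops, and $V(F)$ is the set of their endpoints. A *$\delta$-instance* of $F$ is a sequence of temporal edges $e_1,\dots,e_k$ with timestamps $t_1<\dots<t_k\le t_1+\delta$, such that an injective map $\chi$ on $V(F)$ sends each $f_i$ to the static edge of $e_i$.

Consider an instance $\langle e_1,e_2,e_3\rangle$ of a triangle. Its *center* $c$ is the common endpoint of $e_1$ and $e_2$. Let $a$ and $b$ be their other endpoints, respectively. The *type* $\sigma\in\{+,-\}^3$ records whether the three edges are directed as $c\to a$, $c\to b$ and $a\to b$. These are the eight temporal triangles, and $\mathcal T_\sigma$ is the set of instances of type $\sigma$. Exchanging the order of $e_1$ and $e_2$ gives the *twin* type $\bar\sigma=(\sigma_2,\sigma_1,-\sigma_3)$.

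A graph is *$C$-balanced* if $|\mathcal T_\sigma|\le C|\mathcal T_{\sigma'}|$ for all $\sigma,\sigma'$. The value $C=\infty$ means that there is no promise.

**Streaming model.** The edges arrive once, in order of time, and the algorithm knows the size bounds. Upper bounds count words, each holding a vertex, a timestamp or $O(\log(m/\varepsilon))$ bits. Lower bounds count bits and allow free access to randomness. They inspect the memory at a single moment, so by Markov's inequality they also apply to expected memory.

**Predictors.** The predictors of [21] rank an edge $e=(u,v,t)$ by one of four scores, all of which ignore directions:

- the *weight* $W(e)$, which is the number of triangle instances of all types containing $e$;
- the minimum, over $u$ and $v$, of the number of incident temporal edges in $[t-\delta,t+\delta]$;
- the same minimum for the number of distinct neighbors in $[t-\delta,t+\delta]$;
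- the same minimum for the number of distinct neighbors in the whole graph.

The first score defines the *perfect* predictor. An algorithm has *edge predictions* if each edge arrives with its four exact scores and its four ranks, with ties broken by arrival time. From these it can compute the top-$K$ predictions of [21] for every $K$. It can also simulate their noisy predictor, which permutes the ranks at random.

A *static predictor* instead supplies, before the stream starts, a directed graph $H$ that contains the static graph. In that case $n$ and $s$ bound the size of $H$.

**Computational problem.** We study the problem of [21] with failure probability $1/3$.

**Problem 1.** Given a stream, $\delta$ and $\varepsilon\in(0,1)$, output estimates $\hat T_\sigma$ such that, for each type $\sigma$,
$$\mathbb P\big[\,|\hat T_\sigma-|\mathcal T_\sigma||>\varepsilon|\mathcal T_\sigma|\,\big]\le 1/3 .$$

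Our bounds use the function
$$\Psi(n,s,m)=\min\Big\{m,\ \frac{n^2}{\varepsilon},\ \frac{s^2}{\varepsilon},\ \frac{Cs}{\varepsilon}\Big\}.$$

## 3 A deterministic algorithm

We give an overview (Section 3.1), describe the algorithm (Section 3.2), and state its guarantees (Section 3.3). All proofs are in Appendix A.

### 3.1 Overview

Call the first two edges of a potential triangle a *wedge*. Once a wedge has arrived, its center no longer matters. Whether a later edge closes it, and with which type, depends only on its two outer vertices, its directions and its start time. We can therefore pool all wedges with the same outer vertices and directions, and summarize their start times.

A *tail function* has the form $f(\theta)=\sum_{t\ge\theta}\mu(t)$, where $\mu$ puts nonnegative weights on finitely many timestamps and every nonzero value of $f$ is at least $1$. The following lemma is a standard application of merge-and-reduce [3]; see also [8, 9].

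**Lemma 1.** Let $\eta\in(0,1)$. There is a deterministic summary of $O(\eta^{-1}\log^3 m)$ words with the following property. After receiving at most $m$ tail functions whose sum $f$ is bounded by $m^{O(1)}$, it represents a tail function $\tilde f$ with $(1-\eta)f\le\tilde f\le f$.

### 3.2 Algorithm description

The summary $\mathsf D[c,a,\sigma_1]$ holds the timestamps of the edges between $c$ and $a$ that have direction $\sigma_1$ as seen from $c$. The summary $\mathsf P[a,b,\sigma_1,\sigma_2]$ holds the start times of the corresponding wedges, over all centers. A summary that is not stored stands for the zero function. The estimates start at zero.

> **Algorithm 1.** For each arriving edge $(u,v,t)$, let $O=\{(u,v,+),(v,u,-)\}$ and do the following.
>
> 1. Delete every summary whose value at $t-\delta$ is zero.
> 2. For each $(a,b,\sigma_3)\in O$ and all $\sigma_1,\sigma_2$, increase $\hat T_\sigma$ by $\mathsf P[a,b,\sigma_1,\sigma_2](t-\delta)$.
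> 3. For each $(c,b,\sigma_2)\in O$ and each stored $\mathsf D[c,a,\sigma_1]$ with $a\neq b$, add its function to $\mathsf P[a,b,\sigma_1,\sigma_2]$.
> 4. For each $(c,a,\sigma_1)\in O$, add the function $\mathbf 1[\theta\le t]$ to $\mathsf D[c,a,\sigma_1]$.

There are two variants. With a static predictor, Step 3 skips the pairs $a,b$ that are not adjacent in $H$. The *edge-only variant* stores no $\mathsf P$. In Step 2 it counts the wedges directly from the weighted timestamps in the summaries $\mathsf D$.

### 3.3 Analysis

The edge-only variant may misjudge the order of the first two edges. Its error is therefore controlled by a type together with its twin.

**Lemma 2.** The edge-only variant uses $O(s_\delta\eta^{-1}\log^3m)$ words and satisfies $|\hat T_\sigma-|\mathcal T_\sigma||\le2\eta(|\mathcal T_\sigma|+|\mathcal T_{\bar\sigma}|)$ for every $\sigma$.

In particular, the *total* number of temporal triangles can always be approximated in memory nearly linear in $s_\delta$. For the individual types we obtain the following.

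**Theorem 1.** For $1\le C\le\infty$, Problem 1 on $C$-balanced graphs can be solved deterministically, without predictions, in $O(\Psi(n_\delta,s_\delta,m_\delta)\log^3m)$ words. With a static predictor, $O(\varepsilon^{-1}s\log^3m)$ words suffice without a balance promise.

No lower bound on the counts is needed, and a count of zero is reported exactly.

## 4 Lower bounds

We address two questions.

**Q1.** Can edge predictions improve Theorem 1 when the counts need not be balanced?

**Q2.** Does Theorem 1 make the best use of balance and of static information?

The lower bounds restrict the size of the whole stream, so they also hold with $n_\delta,s_\delta,m_\delta$ in place of $n,s,m$.

### 4.1 Impact of the predictor

**Theorem 2.** Let $n,s,m\ge676$ and $\varepsilon\le1/5$. Every randomized algorithm that solves Problem 1 without a balance promise needs
$$\Omega\big(\min\{m,\ n^2/\varepsilon,\ s^2/\varepsilon\}\big)$$
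bits, even if it has edge predictions.

The first part of the hard stream lives on a star with $2g$ leaves. For each $j\in[g]$, the center interacts with $a_1,\dots,a_g$ and then with $b_j$. A later edge $a_i\to b_j$ can be timed so that the duration constraint excludes all earlier rounds. The order constraint excludes all later rounds. One triangle type then reveals the direction of a single interaction, so the star encodes $g^2$ bits.

Edge predictions would reveal which interaction is going to be examined. We prevent this by closing many further triangles of other types. They make the scores on the star independent of the query, and they add only $O(g)$ static edges. The resulting counts are far from balanced, so there is no conflict with the analysis of STEP.

### 4.2 Balanced counts and static information

**Theorem 3.** Let $n,s,m\ge676$ and $\varepsilon\le1/5$.

(i) For $2\le C<\infty$, every algorithm without predictions that solves Problem 1 on $C$-balanced graphs needs $\Omega(\Psi(n,s,m))$ bits.

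(ii) Every algorithm that solves Problem 1 with only a static predictor needs $\Omega(s/\varepsilon)$ bits, on streams with $O(\sqrt s)$ vertices and $O(s/\varepsilon)$ temporal edges. This holds even if $H$ is exactly the static graph.

The ablation study of [21] finds that rankings based on static degrees perform poorly. In the worst case, the static *graph* is nevertheless more useful than the perfect ranking. It reduces the memory from $s^2$ to $s$, which the perfect ranking cannot do.

## 5 Other temporal motifs

Extending STEP to other motifs, such as butterflies, is left open in [21]. We determine what the size of the static graph implies for them.

Fix a motif $F$ with $k\ge2$ edges. For $1\le j<k$, let $L_j$ be the set of vertices that occur both in $f_1,\dots,f_j$ and in $f_{j+1},\dots,f_k$. Define
$$B_j(n,s)=\max\Big\{\prod_{v\in L_j}y_v\ :\ y\in[1,n]^{V(F)},\ \ y_uy_v\le s\text{ for all }(u,v)\in\{f_1,\dots,f_j\}\Big\}.$$
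Define $B_j^*(n,s)$ in the same way, with the constraint imposed on all $k$ edges. After taking logarithms, both are linear programs.

**Theorem 4.** The following hold for algorithms without edge predictions, with constants depending on $F$.

(i) The count of $F$ can be estimated within relative error $\varepsilon$, with probability at least $2/3$, in $O(\max_jB_j(n_\delta,s_\delta)\,\varepsilon^{-3}\log^3m)$ words.

(ii) Let $n,s\ge2k$ and $f_j\ne f_{j+1}$. Then relative error $1/2$ with probability $2/3$ requires $\Omega(B_j(n,s))$ bits, on streams of length $n^{O(1)}$.

With a static predictor, both statements hold with $B_j^*(n,s)$ in place of $B_j$.

The bounds match up to logarithmic factors whenever consecutive edges of $F$ differ, $\varepsilon\le 1/2$ is constant, and $m$ is a sufficiently large polynomial in $n$. In terms of $n$ alone, the exponent is $\max_j|L_j|$. In terms of $s$ alone, LP duality shows that the exponent of $B_j$ is the least weight of a fractional cover of $L_j$ by $f_1,\dots,f_j$. A static predictor lets the cover use the later edges too.

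| Motif (any directions) | In terms of $n$ | In terms of $s$ | With a static predictor |
|---|---|---|---|
| triangle | $n^2$ | $s^2$ | $s$ |
| butterfly (4-cycle), first two edges adjacent | $n^2$ | $s^2$ | $s^2$ |
| butterfly, first two edges disjoint | $n^4$ | $s^2$ | $s^2$ |
| $q$-clique, $q\ge3$, first $q-1$ edges forming a star | $n^{q-1}$ | $s^{q-1}$ | $s^{(q-1)/2}$ |

Every static subgraph count is determined by the $n^2$ bits of the adjacency matrix. In contrast, no fixed polynomial in $n$ suffices to approximate all temporal motifs.

## 6 Related work

**Temporal motif and triangle counting.** The closest work is [21], from which we take the problem and the predictors. It proves no lower bounds.

*Exact methods.* Paranjape, Benson and Leskovec [17] introduced these motifs and counted them by dynamic programming over subsequences. Pashanasangi and Seshadhri [18] gave a faster method for triangles. In event processing, A-Seq [19] counts windowed sequence patterns with exact prefix counters. Our algorithms also use a dynamic program over prefixes, but index it by the vertices in $L_j$ and compress the start times.

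*Approximate methods.* The algorithms of [16, 20, 22] sample windows or edges. Their guarantees depend on the number of temporal edges, the time span or the unknown count.

**Triangles in static streams.** Known lower bounds include $\Omega(n^2)$ [2] and $\Omega(s)$ [5], and finer parameterizations are also tight [12, 14]. Chen et al. [7] give upper and lower bounds with a heavy-edge oracle, and Boldrin and Vandin [4] give a practical algorithm with predictions. Streams with repeated edges are studied in [6, 10, 13], without constraints on the order of a triangle's edges. To our knowledge, no earlier work gives a memory lower bound for temporal triangles that is polynomially larger than the static graph.

**Techniques.** The factor $1/\varepsilon$ in our lower bounds follows the idea of the bound of Datar et al. [9] for counting in a sliding window. Summaries for windows with out-of-order insertions appear in [8]. Theorem 4(i) uses color-coding [1] and an entropy argument in the style of Friedgut and Kahn [11]. All our reductions are from the Index problem [15].

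## 7 Conclusion

Estimating every temporal triangle count to relative error takes memory quadratic in the number of static edges in the worst case, and perfect edge predictions do not change this. Balanced counts, or knowledge of the static graph, make the memory linear. The same methods cover all motifs whose consecutive edges differ.

We have not determined the joint effect of edge predictions and a finite balance factor $C$. For motifs that repeat an edge immediately, the two bounds of Theorem 4 may differ. Our results concern the worst case and do not limit the value of predictions on real data.

## References

1. N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
2. Z. Bar-Yossef, R. Kumar, D. Sivakumar. Reductions in streaming algorithms, with an application to counting triangles in graphs. *SODA*, 2002.
3. J. L. Bentley, J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.
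4. C. Boldrin, F. Vandin. Fast and accurate triangle counting in graph streams using predictions. arXiv:2409.15205.
5. V. Braverman, R. Ostrovsky, D. Vilenchik. How hard is counting triangles in the streaming model? *ICALP*, 2013.
6. S. Chakraborty, D. Chanda, A. Ghosh, A. Pavan, C. Trehan, N. V. Vinodchandran. Counting triangles in graph streams with repeatable and forgettable edges. arXiv:2609.19943.
7. J. Y. Chen et al. Triangle and four cycle counting with predictions in graph streams. *ICLR*, 2022.
8. G. Cormode, F. Korn, S. Tirthapura. Time-decaying aggregates in out-of-order streams. *PODS*, 2008.
9. M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 2002.
10. L. De Stefani, A. Epasto, M. Riondato, E. Upfal. TRIÈST: Counting local and global triangles in fully-dynamic streams with fixed memory size. arXiv:1602.07424.
11. E. Friedgut, J. Kahn. On the number of copies of one hypergraph in another. *Israel J. Math.*, 1998.
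12. R. Jayaram, J. Kallaugher. An optimal algorithm for triangle counting in the stream. arXiv:2105.01785.
13. M. Jha, C. Seshadhri, A. Pinar. Counting triangles in real-world graph streams: Dealing with repeated edges and time windows. arXiv:1310.7665.
14. J. Kallaugher, E. Price. A hybrid sampling scheme for triangle counting. *SODA*, 2017.
15. I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
16. P. Liu, A. Benson, M. Charikar. A sampling framework for counting temporal motifs. arXiv:1810.00980.
17. A. Paranjape, A. R. Benson, J. Leskovec. Motifs in temporal networks. *WSDM*, 2017.
18. N. Pashanasangi, C. Seshadhri. Faster and generalized temporal triangle counting, via degeneracy ordering. arXiv:2106.02762.
19. Y. Qi, L. Cao, M. Ray, E. A. Rundensteiner. Complex event analytics: Online aggregation of stream sequence patterns. *SIGMOD*, 2014.
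20. I. Sarpe, F. Vandin. PRESTO: Simple and scalable sampling techniques for the rigorous approximation of temporal motif counts. arXiv:2101.07152.
21. G. Venturin, I. Sarpe, F. Vandin. Efficient approximate temporal triangle counting in streaming with predictions. arXiv:2506.13173.
22. J. Wang, Y. Wang, W. Jiang, Y. Li, K.-L. Tan. Efficient sampling algorithms for approximate motif counting in temporal graph streams. arXiv:2211.12101.

## A Missing proofs

### A.1 Upper bounds for triangles

**Proof of Lemma 1.** Let $\lambda=1+\lfloor\log_2m\rfloor$ and $\xi=\eta/\lambda$. To *round* a tail function, replace each nonzero value by the largest power of $1+\xi$ not exceeding it. The result is a tail function with $O(\xi^{-1}\log m)$ steps. Each step is stored as a timestamp and an exponent.

Keep at most one rounded function on each level $0,\dots,\lambda-1$, as in a binary counter. A new function is rounded and placed on level $0$. Whenever a level holds two functions, round their sum and move it up one level. Let $\tilde f$ be the sum over all levels.

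Each input passes through at most $\lambda$ roundings, so $f\ge\tilde f\ge(1+\xi)^{-\lambda}f\ge(1-\eta)f$. The memory is $O(\lambda\xi^{-1}\log m)$ words. ∎

By this lemma a summary vanishes at $t-\delta$ only if the function it approximates does. Step 1 therefore preserves the guarantee for all $\theta\ge t-\delta$, and no smaller $\theta$ is queried later.

**Proof of Lemma 2.** Every stored summary $\mathsf D$ has an edge in the current window, so there are at most $2s_\delta$ of them.

Fix a type $\sigma$, an arriving edge in the role $(a,b,\sigma_3)$, and a center $c$. Put $\theta=t-\delta$. Let $f_1,f_2$ be the exact tail functions for $(c,a,\sigma_1)$ and $(c,b,\sigma_2)$. Let $\mu_1,\mu_2$ be their weights, and put $N_i=f_i(\theta)$. The number of instances of type $\sigma$ closed here is
$$I(\mu_1,\mu_2)=\sum_{t_2\ge\theta}\mu_2(t_2)\big(f_1(\theta)-f_1(t_2)\big)=\sum_{t_1\ge\theta}\mu_1(t_1)\sum_{t_2>t_1}\mu_2(t_2).$$
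The algorithm adds $I(\tilde\mu_1,\tilde\mu_2)$, where $\tilde\mu_i$ are the weights of the summaries.

On $[\theta,\infty)$ we have $0\le f_i-\tilde f_i\le\eta N_i$. By the first expression, replacing $\mu_1$ by $\tilde\mu_1$ changes $I$ by at most $\eta N_1N_2$. By the second, then replacing $\mu_2$ by $\tilde\mu_2$ changes it by at most $\eta N_1N_2$ more.

Each of the $N_1N_2$ pairs of edges forms an instance with the arriving edge, of type $\sigma$ or $\bar\sigma$ according to their order. For fixed $\sigma$, no instance arises twice in this way. Summing over arriving edges and centers proves the bound. ∎

**Proof of Theorem 1.** We use whichever of three methods has the smallest bound.

Storing the current window gives the exact counts in $O(m_\delta)$ words.

If $C<\infty$, Lemma 2 with $\eta=\varepsilon/(4C)$ gives error at most $2\eta(1+C)|\mathcal T_\sigma|\le\varepsilon|\mathcal T_\sigma|$. It uses $O(Cs_\delta\varepsilon^{-1}\log^3m)$ words.

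The third method is Algorithm 1 with $\eta=\varepsilon/2$. With exact summaries, Step 3 records each wedge once, when its second edge arrives. Step 2 then counts exactly the instances that end with the current edge. Each summary receives at most one function per arriving edge, and all values are at most $m^2$. By Lemma 1, on $[t-\delta,\infty)$ each $\mathsf D$ is between $1-\eta$ and $1$ times its exact value. Hence each $\mathsf P$ is between $(1-\eta)^2$ and $1$ times its exact value. This gives
$$(1-\varepsilon)|\mathcal T_\sigma|\le\hat T_\sigma\le|\mathcal T_\sigma|.$$

A stored $\mathsf P[a,b,\cdot,\cdot]$ has a wedge in the current window, so $a$ and $b$ occur in that window. Thus at most $4\min\{n_\delta,2s_\delta\}^2$ such summaries are stored, which also bounds the number of summaries $\mathsf D$.

With a static predictor, the skipped summaries are never read in Step 2, and only $O(s)$ summaries remain. ∎

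### A.2 Lower bounds for triangles

In the *Index* problem, Alice holds $N$ bits and sends one message to Bob. He must output the bit at a position known only to him. Success probability $2/3$ requires $\Omega(N)$ bits, even with shared randomness [15].

**Alice's stream.** Fix positive integers $g,R,J$ with $R\le1/(5\varepsilon)$, and set $\delta=gR+2$. Any other $\delta$ is handled by rescaling time. Alice holds $g^2R$ signs $x_{i,\ell}$, for $i\in[g]$ and $\ell\in[gR]$.

She emits $gR$ *rows*, grouped into $g$ *blocks* of $R$ consecutive rows. Block $j$ uses the center $c(j)=c_{\lceil j/J\rceil}$.

- Row $\ell$, in block $j$, has one edge between $c(j)$ and each of $a_1,\dots,a_g$, at fixed times in $(\ell,\ell+\frac12)$. The edge at $a_i$ leaves the center if $x_{i,\ell}=+$ and enters it otherwise.
- Block $j$ ends with the edge $c(j)\to b_j$ at time $jR+\frac12$. We regard this edge as part of row $jR$.

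For $0\le\ell\le gR$, *slot* $\ell$ is the time interval $(\delta+\ell-\frac12,\ \delta+\ell)$. All slots come after Alice's edges, and

$$\text{an edge in slot }\ell\text{ is within }\delta\text{ of an edge in row }\ell'\iff\ell'\ge\ell.\tag{1}$$

**Decoding.** Let $Y(i,\ell)$ be the number of rows $\ell'\ge\ell$ in the block of row $\ell$ with $x_{i,\ell'}=-$. Bob has a query $(i^*,\ell^*)$, where row $\ell^*$ lies in block $j^*$. He will continue the stream so as to create exactly $Y(i^*,\ell^*)$ instances of type $\tau=(-,+,+)$.

He then appends a fixed *padding* triangle on three new vertices, within one window after time $4\delta$. Its first two sides have one edge in each direction, and its last side has $R$ edges in each direction. The padding adds $R$ instances of every type. Hence
$$|\mathcal T_\tau|=R+Y(i^*,\ell^*)\le2R .$$

Since $2R\varepsilon<1/2$, a correct estimate determines $Y(i^*,\ell^*)$. The sign $x_{i^*,\ell^*}$ is determined by $Y(i^*,\ell^*)$ and $Y(i^*,\ell^*+1)$, or by the first value alone if row $\ell^*$ ends its block.

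Alice sends the memory of a constant number of independent runs. Bob runs both continuations and takes medians, so that each value is correct with probability at least $9/10$. This solves Index. Therefore, **if both players can supply the predictions for their own edges, the algorithm needs $\Omega(g^2R)$ bits.**

**Parameters.** For Theorems 2 and 3(i), put $Q=\min\{n^2,s^2,Cs\}$ and
$$g=\Big\lfloor\tfrac1{26}\sqrt{\min\{Q,m\}}\Big\rfloor,\qquad R=\Big\lfloor\min\Big\{\frac1{5\varepsilon},\frac m{12g^2}\Big\}\Big\rfloor .\tag{2}$$
Both are at least $1$. If $m\le Q$, then $g^2=\Omega(m)$. Otherwise $g^2=\Theta(Q)$. In both cases $g^2R=\Omega(\min\{m,Q/\varepsilon\})=\Omega(\Psi(n,s,m))$.

**Proof of Theorem 2.** Use (2) with $C=\infty$. Take $J=g$, so that there is a single center $c$. Bob chooses a permutation $\pi$ of $[g]$ with $\pi(j^*)=i^*$, and a new vertex $z$. He emits the following edges.

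- At time $gR+\frac34$: the edge $z\to c$.
- In slot $0$: all edges $a_i\to z$ and all edges $b_j\to a_{\pi(j)}$.
- In slot $\ell\ge1$, where row $\ell$ lies in block $j$: the edge $b_j\to a_{\pi(j)}$, and the edges $a_i\to z$ for $i\ne\pi(j)$.

There is one exception: in slot $\ell^*$ he reverses the edge $b_{j^*}\to a_{i^*}$.

Including the padding, the stream has $2g+5\le n$ vertices and at most $5g+8\le s$ static edges. It has $2g^2R+3g+2R+5\le12g^2R\le m$ temporal edges.

*The count.* Ignore the padding. The slot edges form a bipartite graph, so each triangle consists of two edges at $c$ followed by a slot edge. There are three cases.

- The triangle contains $z$. Then its second edge is $z\to c$, so $\sigma_2=-$.
- Its first edge is $c\to b_j$. Then $\sigma_1=+$.
- Its first edge joins $c$ and $a_{\pi(j)}$, and its second is $c\to b_j$. Then $\sigma_3=+$ only if it ends with the reversed edge.

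So an instance of type $\tau$ ends with the reversed edge, and starts with an edge $a_{i^*}\to c$ that precedes $c\to b_{j^*}$. By (1) there are exactly $Y(i^*,\ell^*)$ such instances.

*Alice's scores.* Scores ignore directions, so they can depend on the inputs only through $\pi$. We check that the scores of Alice's edges do not depend on $\pi$.

Each $a_i$ has two edges in slot $0$ and one edge in every other slot. For each slot edge, the edge joining $c$ to its endpoint $z$ or $b_j$ is within $\delta$ of it. By (1), the edge between $c$ and $a_i$ in row $\ell$ therefore has weight $\ell+2$. The edge $c\to b_j$ has weight
$$gR+\sum_{\ell=(j-1)R+1}^{jR}(gR-\ell+1).$$

Now take an edge of row $\ell$, at time $t$. The interval $[t-\delta,t+\delta]$ contains all edges at $c$ and exactly the slots $0,\dots,\ell$. Within this interval:

- $c$ has $g^2R+g+1$ edges and $2g+1$ neighbors;
- each $a_i$ has $gR+\ell+2$ edges and three neighbors;
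- if the edge is $c\to b_j$, then $b_j$ has $R+2$ edges and two neighbors.

The numbers of neighbors in the whole graph are the same. None of these values depends on $\pi$.

*Alice's ranks.* Rename each $a_{\pi(j)}$ as $a_j$. This turns the undirected stream for $\pi$ into the one for the identity, up to reordering within rows and slots. Such a reordering does not change which edges are within $\delta$ of each other, so it changes no score. The multiset of values of each score is therefore independent of $\pi$.

The rank of an edge is determined by this multiset, its own score and the scores of earlier edges. So Alice's ranks are also independent of $\pi$.

Alice can thus compute her predictions by taking $\pi$ to be the identity. Bob knows the entire undirected stream and can compute his. The lower bound $\Omega(g^2R)$ follows. ∎

The small value of $|\mathcal T_\tau|$ is not essential. Repeating each slot edge, and each edge on the last side of the padding, $\beta$ times multiplies all counts by $\beta$. The static graph is unchanged, and Alice's predictions remain independent of $\pi$. So if $m$ is unrestricted, the bound $\Omega(\min\{n^2,s^2\}/\varepsilon)$ holds even when all eight counts are promised to exceed a given number.

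**Proof of Theorem 3.** Bob emits only the edge $a_{i^*}\to b_{j^*}$ in slot $\ell^*$, followed by the padding. Every triangle outside the padding uses this edge and the edge $c(j^*)\to b_{j^*}$. Its remaining edge joins $c(j^*)$ and $a_{i^*}$ in some row $\ell\ge\ell^*$.

If row $\ell$ lies in block $j^*$, the type is $(x_{i^*,\ell},+,+)$. Otherwise the row lies in one of at most $J-1$ later blocks with the same center, and the type is $(+,x_{i^*,\ell},-)$. Thus Bob creates exactly $Y(i^*,\ell^*)$ instances of type $\tau$. With the padding, all eight counts lie between $R$ and $\max\{2,J\}R$.

For (i), take $J=\lfloor C\rfloor$ and use (2). The stream is $C$-balanced. It has at most $3g+3\le n$ vertices and at most $12g^2R\le m$ temporal edges. The number of static edges is at most
$$2g\lceil g/J\rceil+g+7\le4g^2/C+10g\le s .$$

For (ii), take $J=1$, $g=\lfloor\sqrt{s/10}\rfloor$ and $R=\lfloor1/(5\varepsilon)\rfloor$. Let $H$ contain both directions of every pair $c_ja_i$, all edges $c_j\to b_j$, all edges $a_i\to b_j$, and the six padding edges. Then $H$ has at most $10g^2\le s$ edges and does not depend on the inputs.

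Bob finally appends each edge of $H$ once, at times more than $\delta$ away from all other edges. This creates no instance and makes $H$ the exact static graph. The bound is $\Omega(g^2R)=\Omega(s/\varepsilon)$. ∎

### A.3 General motifs

**Proof of Theorem 4(i).** Let $q=|V(F)|$. Color the vertices of the stream uniformly and $q$-wise independently, from a palette of size $2^{\lceil\log_2q\rceil}$ that includes $V(F)$. The coloring takes $O(1)$ words. Call a map $\chi$ *proper* if each $\chi(v)$ has color $v$. Proper maps are injective.

Each instance determines its map, and this map is proper with a probability $p>0$ that depends only on $q$. Let $T$ be the true count, and let $X$ be the number of proper instances divided by $p$. Then $\mathbb E X=T$ and $0\le X\le T/p$, so $\operatorname{Var}X\le T^2/p$. By Chebyshev's inequality, the mean over $\lceil48/(p\varepsilon^2)\rceil$ independent colorings is within $\varepsilon T/4$ of $T$ with probability at least $2/3$. It remains to count the proper instances within relative error $\varepsilon/2$.

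*The recurrence.* For $1\le j<k$ and a map $\psi$ on $L_j$, let $N_j(\psi,\theta)$ count the time-ordered matches of $f_1,\dots,f_j$ seen so far that start at time at least $\theta$ and whose map is proper and extends $\psi$.

When an edge $e$ arrives at time $t$, consider in decreasing order each $j$ such that the colors of $e$ equal $f_j$.

- If $j=k$, add $N_{k-1}(\psi,t-\delta)$ to the count, for the map $\psi$ determined by $e$.
- If $1<j<k$, take each $\psi$ on $L_{j-1}$ that is consistent with sending $f_j$ to $e$. Add $N_{j-1}(\psi,\cdot)$ to $N_j(\psi',\cdot)$, where $\psi'$ is the map on $L_j$ given by $\psi$ and $e$.
- If $j=1$, add $\mathbf 1[\theta\le t]$ to $N_1(\psi',\cdot)$, where $\psi'$ is given by $e$.

This recurrence is exact, because every endpoint of $f_j$ that occurs in an earlier edge lies in $L_{j-1}$, and $L_j\subseteq L_{j-1}\cup V(f_j)$. Also $L_{j-1}\subseteq L_j\cup V(f_j)$, so each function receives at most one addition per edge.

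Store the functions using Lemma 1 with $\eta=\varepsilon/(2k)$, and delete them as in Step 1 of Algorithm 1. By induction on $j$, the stored value of $N_j$ on $[t-\delta,\infty)$ is between $(1-\eta)^j$ and $1$ times the exact value. This gives the required accuracy.

*The memory.* Each stored $\psi$ extends to a map $\chi$ that sends $f_1,\dots,f_j$ to static edges of the current window. Fix one such $\chi$ for each $\psi$, and choose a stored $\psi$ uniformly at random. Order the vertices of $f_1,\dots,f_j$ with $L_j$ first. Define $\log_2y_v$ to be the entropy of $\chi(v)$ conditioned on the images of the earlier vertices. Put $y_v=1$ for the other vertices of $F$.

Then $1\le y_v\le n_\delta$. For an edge $(u,v)$ among $f_1,\dots,f_j$, the value $\log_2(y_uy_v)$ is at most the entropy of the pair $(\chi(u),\chi(v))$, so $y_uy_v\le s_\delta$. By the chain rule, the number of stored maps equals $\prod_{v\in L_j}y_v$, which is at most $B_j(n_\delta,s_\delta)$.

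With a static predictor, keep only the maps $\psi$ that extend to a homomorphism from $F$ to $H$. A match counted by a kept $\psi$ can be joined to such a homomorphism along $L_j$. So the states of all its prefixes are kept too, and the recurrence remains exact on kept states. Applying the entropy argument to these homomorphisms gives the bound $B_j^*(n,s)$. ∎

**Proof of Theorem 4(ii).** Let $y$ attain $B_j(n,s)$. Take disjoint vertex sets $V_v$, one for each $v\in V(F)$. Let $|V_v|=\max\{1,\lfloor y_v/(2k)\rfloor\}$ for $v\in L_j$, and $|V_v|=1$ otherwise. Let $\Phi=\prod_vV_v$, viewed as a set of injective maps. Then $|\Phi|=\Omega(B_j(n,s))$. In the Index problem, Alice holds one bit for each element of $\Phi$, and Bob holds some $\phi\in\Phi$.

*Alice's stream.* For $i\le j$, let $U_i$ be the set of vertices of $f_i,\dots,f_j$, and let $U_{j+1}=\emptyset$. Build a tree whose nodes on level $i$ are the restrictions to $U_i$ of the maps in $\Phi$. The root is on level $j+1$, and the parent of a node is obtained by restriction. Since $L_j\subseteq U_1$, the leaves, on level $1$, correspond bijectively to $\Phi$.

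Number the nodes $1,\dots,A+1$ in post-order, so that the root is last and $A\le k|\Phi|$. For each node $\psi$ on a level $i\le j$, Alice emits the edge $\psi(f_i)$ at the time given by the node's number. She omits the leaves whose bit is $0$.

Let $p_i$ be the number of the node $\phi|_{U_i}$ on level $i$. Then $p_1<\dots<p_{j+1}$.

*Claim.* Suppose that edges of Alice at times $t_1<\dots<t_j$ match $f_1,\dots,f_j$ under a map $\chi$ that agrees with $\phi$ on $L_j$. Then $t_i\le p_i$ for all $i\le j$.

We use downward induction on $i$. We know that $t_i<p_{i+1}$: for $i=j$ because the root is last, and otherwise because $t_i<t_{i+1}\le p_{i+1}$. Suppose that $t_i>p_i$. By post-order, node $t_i$ lies in the subtree of a later sibling $\psi$ of $\phi|_{U_i}$.

This sibling differs from $\phi$ at some $v\in U_i\setminus U_{i+1}$. The vertex $v$ is an endpoint of $f_i$, and it lies in $L_j$ because $|V_v|>1$. So the edge at time $t_i$ touches $\chi(v)=\phi(v)$. But the only vertex of $V_v$ touched in the subtree of $\psi$ is $\psi(v)\ne\phi(v)$. This contradiction proves the claim.

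*Bob's stream.* Set $\delta=A+1$ and $\beta=4(kA)^k$. In the interval $(p_1+\delta-1,\ p_1+\delta)$, Bob emits $\beta$ copies of $\phi(f_{j+1})$, then $\beta$ copies of $\phi(f_{j+2})$, and so on up to $\phi(f_k)$. His edges follow all of Alice's. They are within $\delta$ of exactly those edges of hers whose time is at least $p_1$.

The stream has at most $n$ vertices, since $|V(F)|\le2k$. Each edge of $F$ contributes at most $s/(2k)$ static edges. The length of the stream is $n^{O(1)}$.

*The count.* Suppose that the bit of $\phi$ is $1$. Then the edges at times $p_1,\dots,p_j$, together with Bob's edges, give at least $\beta^{k-j}$ instances.

Suppose that the bit is $0$, and that some instance uses at least $k-j$ of Bob's edges. These edges match a suffix of $F$. Call a maximal sequence of equal consecutive static edges a *run*. Injective maps preserve runs, and passing to a subsequence cannot increase their number. Bob's stream has as many runs as $f_{j+1},\dots,f_k$, and every longer suffix has more, because $f_j\ne f_{j+1}$.

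So exactly $f_{j+1},\dots,f_k$ are matched in Bob's stream, run by run. The map of the instance therefore agrees with $\phi$ on $L_j$. The claim gives $t_1\le p_1$, and the duration constraint gives $t_1\ge p_1$. But Alice omitted the edge at time $p_1$, a contradiction.

Hence, when the bit is $0$, every instance uses at most $k-j-1$ of Bob's edges. The count is then at most
$$kA^k(k\beta)^{k-j-1}\le\beta^{k-j}/4 .$$
An estimate with relative error $1/2$ distinguishes the two cases, so the algorithm needs $\Omega(|\Phi|)$ bits.

For a static predictor, let $y$ attain $B_j^*(n,s)$ instead. Let $H$ be the union of the sets $V_u\times V_v$ over all edges $(u,v)$ of $F$. It has at most $s$ edges, contains every edge that either player can emit, and does not depend on their inputs. The same reduction applies. ∎
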